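# Query Learning Bounds for Automata with a Fixed Advice Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advice DFA reads a fixed advice string alongside its input. Zhou showed that advice DFAs with $n$ states, on inputs of length at most $m$, can be learned with a number of equivalence and membership queries linear in $m$. The hypotheses have $2n$ states, but they may use exponentially many advice letters even when the target's advice is binary. We show how far this alphabet can be reduced. Fix $n$, the input alphabet, and the number $g\ge2$ of advice letters of the target. Hypotheses with $g+1$ letters and a number of states independent of $m$ still allow learning with $O(m)$ queries. Hypotheses with $g$ letters and at most $(1-\varepsilon)\log_g m$ states force $2^{\Omega(m)}$ queries, provided that $n\ge16$ and there are at least $g$ input letters. With $g$ letters and $O(\log^{3+\varepsilon}m)$ states, polynomially many queries suffice again. If $n$ may instead grow polylogarithmically in $m$, then, under the same condition on the input alphabet, a polynomial query bound with $g$ letters requires $m^{1-o(1)}$ states. This is nearly enough to do without advice.

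**Keywords:** Advice automata · Query learning · Consistency dimension · Lower bounds

## 1 Introduction

Angluin's $L^*$ algorithm [1] identifies an unknown DFA from polynomially many equivalence and membership queries. Its hypotheses are DFAs no larger than the target, so the learner stays within the model being learned. Chase and Freitag [3] give a general criterion for when query-efficient learning with a prescribed hypothesis class is possible, in terms of Littlestone dimension and consistency dimension.

Zhou [15] applied this criterion to *advice DFAs* [10], whose transition at step $\tau$ also depends on the $\tau$th letter of a fixed advice string. For targets with $n$ states and $k$ input letters, restricted to inputs of length at most $m$, Zhou's bound is $O(n^3mk\log n)$ queries, with hypotheses on $2n$ states.

The hypotheses are larger than the target in a second way. They come from the Myhill–Nerode theorem for advice DFAs, which spends one advice letter on each possible transition table. A target with binary advice is therefore learned through hypotheses with up to $(2n)^{2nk}$ advice letters. For long inputs the advice makes up almost all of an automaton's description, so this is the greater of the two costs.

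We ask whether the theorem survives when the advice alphabet is held fixed. It does not: the query complexity jumps from linear in $m$ to nearly that of exhaustive search. For fixed $n$, however, either one additional advice letter or polylogarithmically many states restore a polynomial bound.

### Organization of Paper and Summary of Results

Section 2 sets up the learning model. We write $\mathcal L^g_k(n,m)$ for the class of languages of strings of length at most $m$ recognized by advice DFAs with at most $n$ states, $k$ input letters and $g$ advice letters. We write $\mathrm{QC}(\mathcal C,\mathcal H)$ for the (EQ+MQ)-query complexity of $\mathcal C$ with hypotheses from $\mathcal H$.

Section 3 contains the lower bounds. For fixed $n,k,g$, the class $\mathcal L^g_k(n,m)$ has $O(g^m)$ members. Our first result says that, with few hypothesis states, little can be gained over trying them all.

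**Theorem 2.** *Fix integers $k\ge g\ge2$ and $r\ge2$, and fix $\varepsilon>0$. If $8r\le n\le N\le(1-\varepsilon)\log_g m$, then*
$$\mathrm{QC}\big(\mathcal L^g_k(n,m),\mathcal L^g_k(N,m)\big)\ \ge\ g^{(1-1/r)m-o(m)}.$$

For example, with binary input and binary advice, learning 16-state targets through 32-state hypotheses takes at least $2^{m/2-o(m)}$ queries. Zhou's theorem gives $O(m)$ for the same numbers of states when the hypotheses' advice alphabet is unrestricted.

The second lower bound allows much larger hypotheses.

**Theorem 3.** *Fix $k\ge g\ge2$. There is $c>0$ such that, for all sufficiently large $n$, all $m\ge 2$, and all $N$ with $n\le N\le cm/(n^{1/3}\log m)$,*
$$\mathrm{QC}\big(\mathcal L^g_k(n,m),\mathcal L^g_k(N,m)\big)\ \ge\ 2^{cn^{1/3}}.$$

Section 4 contains the upper bounds.

**Theorem 4.** *Fix $n,k,g\ge2$. There is $N$, independent of $m$, such that*
$$\mathrm{QC}\big(\mathcal L^g_k(n,m),\mathcal L^{g+1}_k(N,m)\big)=\Theta(m).$$

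**Theorem 5.** *Fix $n,k,g\ge2$ and $\varepsilon>0$. There is $N=O(\log^{3+\varepsilon}m)$ such that*
$$\mathrm{QC}\big(\mathcal L^g_k(n,m),\mathcal L^{g}_k(N,m)\big)\le m^{O(1)}.$$

Thus, for fixed $n\ge16$ and $k\ge g\ge2$, the least number of advice letters that permits a polynomial query bound with boundedly many states is exactly $g+1$. With $g$ letters, the least number of states that permits one is $(\log m)^{\Theta(1)}$.

### Discussion & Related Work

Kruckman et al. [10, Section 3] proved that $g+1$ advice letters recognize strictly more languages than $g$ letters; see also [5]. That hierarchy concerns expressive power. In our lower bounds every target is available as a hypothesis. The missing languages are ones that the learner needs along the way.

Unrolling an advice DFA gives a layered DFA, closely related to an ordered decision diagram. Learners for these models [1, 6] give polynomial bounds, but their hypotheses may have size linear in $m$. To our knowledge, query learning with a bounded advice alphabet has not been studied before.

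Several ingredients are classical. Lemma 1 is the usual adversary argument [2, 7, 8]. Lemma 2 is the dimension argument for weighted automata [13], which Kiefer and Mascle [9] use in a related way to find short killing words. Our test sets follow the conformance tests of Vasilevskii and Chow [14, 4]. Block coding below capacity is standard [11], and Schnorr and Stimm [12] showed that a finite automaton can profit from a sequence that omits a pattern. The main new steps are Proposition 1, the construction for Theorem 3, and Lemmas 6 and 7.

Like the bounds in [3, 15], our upper bounds count queries and say nothing about running time. Their constants, including the exponent in Theorem 5, depend on the fixed parameters.

## 2 Preliminaries

Logarithms are to base 2 unless marked otherwise, and $[n]=\{1,\dots,n\}$.

### 2.1 Query learning

Let $\mathcal C\subseteq\mathcal H$ be classes of subsets of a finite set $X$, and let $L\in\mathcal C$ be an unknown target. A *membership query* asks whether a given $x\in X$ lies in $L$. An *equivalence query* proposes some $K\in\mathcal H$. Its answer is *yes* if $K=L$, and otherwise an element of the symmetric difference $K\triangle L$. We define $\mathrm{QC}(\mathcal C,\mathcal H)$ as the least worst-case number of queries in which a learner can obtain the answer *yes*.

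**Definition 1 (Consistency Dimension).** A set $L\subseteq X$ is *$c$-consistent* with $\mathcal C$ if, for any $c$ or fewer points, some member of $\mathcal C$ agrees with $L$ on those points. The *consistency dimension* $\mathrm{Cdim}(\mathcal C,\mathcal H)$ is the least $c\ge1$ such that every $c$-consistent set belongs to $\mathcal H$.

We use the theorem of Chase and Freitag only for finite classes, where Littlestone dimension is at most $\log|\mathcal C|$. This case goes back to [7, 8].

**Theorem 1 ([3, Theorem 2.24]).** *If $|\mathcal C|\ge2$, then $\mathrm{QC}(\mathcal C,\mathcal H)=O(\mathrm{Cdim}(\mathcal C,\mathcal H)\log|\mathcal C|)$.*

**Lemma 1.** *Let $L^*\notin\mathcal H$, and let $L_1,\dots,L_D\in\mathcal C$ be such that the sets $L_i\triangle L^*$ are pairwise disjoint. Then $\mathrm{Cdim}(\mathcal C,\mathcal H)\ge D$ and $\mathrm{QC}(\mathcal C,\mathcal H)\ge D$.*

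*Proof.* On any $D-1$ points some $L_i$ agrees with $L^*$, which proves the first claim. Now answer the first $D-1$ queries as if the target were $L^*$. No answer is *yes*, and each reveals the value of $L^*$ at one point. All these answers are therefore valid for some target $L_i$. ∎

### 2.2 Advice DFAs

Let $\Sigma=\{0,\dots,k-1\}$ and $\Gamma=\{0,\dots,g-1\}$, where $k,g\ge2$. It is convenient to separate an advice DFA into its finite part and its advice.

**Definition 2 (Machine).** A *machine* is a tuple $M=(Q,\delta,q_0,F)$, where $Q$ is finite, $\delta:Q\times\Sigma\times\Gamma\to Q$, $q_0\in Q$ and $F\subseteq Q$. Given advice $A\in\Gamma^m$ and input $w\in\Sigma^{\le m}$, the run starts in $q_0$ and satisfies $q_\tau=\delta(q_{\tau-1},w_\tau,A_\tau)$. The language $M[A]\subseteq\Sigma^{\le m}$ consists of the strings $w$ with $q_{|w|}\in F$.

So $\mathcal L^g_k(n,m)=\{M[A]: |Q|\le n,\ A\in\Gamma^m\}$. We may always take $Q=[n]$ and $q_0=1$. There are $n^{nkg}2^n$ such machines, and hence
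$$|\mathcal L^g_k(n,m)|\le n^{nkg}\,2^n\,g^m.\tag{1}$$

Fix $M$ and $A$. A state $p$ *accepts $y$ at time $\tau$* if $|y|\le m-\tau$ and the run from $p$ on input $y$ with advice $A_{\tau+1}A_{\tau+2}\cdots$ ends in $F$. We write $p\sim_\tau p'$ if the two states accept the same strings at time $\tau$.

## 3 Lower Bounds for Learning Advice DFAs

Throughout this section $k\ge g$, so that $\Gamma\subseteq\Sigma$.

### 3.1 Languages with one string of each length

Our first family of targets uses the full capacity of the advice, and each target has exactly one string of each length. We show that a small machine cannot reproduce a typical target of this kind while remaining able to deviate from that count later.

Fix $r\ge2$. A *segment* is a string over $\Gamma$ that ends in $1^r$ and has no other occurrence of $1^r$. Every $A\in\Gamma^*$ factors uniquely into segments $S_1,\dots,S_j$ followed by a remainder with no occurrence of $1^r$. Call $A$ *complete* if the remainder is empty.

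Let $L_A$ contain exactly one string of each length $\ell\le|A|$, namely
$$\begin{cases}0^{\ell-|S_i|}S_i&\text{if }\ell=|S_1\cdots S_i|\text{ for some }i\ge1,\\ 0^\ell&\text{otherwise.}\end{cases}$$

A single machine with $8r$ states recognizes $L_A$ with advice $A$. Its states are the tuples $(i,\alpha,\beta,\gamma)\in\{0,\dots,r-1\}\times\{0,1\}^3$. It starts in $(0,1,1,1)$ and accepts when $\gamma=1$. On input letter $x$ and advice letter $a$, put
$$\alpha'=\alpha\wedge[x=0],\qquad\beta'=\beta\wedge[x=a],$$
and let $i'=i+1$ if $a=1$ and $i'=0$ otherwise. The next state is $(i',\alpha',\beta',\alpha')$ if $i'<r$, and $(0,\alpha',\alpha',\beta')$ if $i'=r$. Here $\alpha$ records that the input is all zeros. The bit $\beta$ records that it was all zeros before the current segment and has copied the advice since.

A complete string $A$ is determined by $L_A$, because the members of $L_A$ ending in 1 display its segments. Every string ending in $01^r$ is complete. So, for $\ell>r$, the complete strings of length $\ell$ give at least $g^{\ell-r-1}$ different languages.

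Now let $H$ be any machine with $N$ states. For $B\in\Gamma^*$, let $\nu_H(B)$ be the number of strings of length exactly $|B|$ in $H[B]$.

**Lemma 2.** *If $\nu_H(BC)\ne1$ for some $C\in\Gamma^*$, then this holds for some $C$ with $|C|\le N$.*

The proof is in Appendix A.1.

**Proposition 1.** *Fix $k,g,r$. For every $N\ge2$ there is a complete string $P$ of length $\ell=O(g^NN^2\log N)$ with the following property. If $m\ge\ell$ and $K\in\mathcal L^g_k(N,m)$ satisfies $K\cap\Sigma^{\le\ell}=L_P$, then $K$ contains exactly one string of length $m$.*

*Proof.* Call $B\in\Gamma^*$ *deceptive* for $H$ if $\nu_H$ equals 1 on every prefix of $B$, including $B$ itself, but $\nu_H(BC)\neq1$ for some $C$.

Every prefix of a deceptive string is deceptive. By Lemma 2, at least one of the $g^N$ extensions of a deceptive string by $N$ letters is not deceptive. Hence, for $\ell=RN$, the number of deceptive strings of length $\ell$ is at most
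$$(g^N-1)^R\le g^\ell e^{-R/g^N}.$$

Take $R=\lceil g^N(Nkg\ln N+N+(r+1)\ln g)\rceil$. Summing over all $N$-state machines, the number of languages $H[B]$ with $B\in\Gamma^\ell$ deceptive for $H$ is at most
$$N^{Nkg}\,2^N\,g^\ell e^{-R/g^N}<g^{\ell-r-1}.$$
So there is a complete $P\in\Gamma^\ell$ such that $L_P$ is none of these languages.

Let $K=H[BC]$ be as in the statement, with $|B|=\ell$. Then $H[B]=L_P$, so $\nu_H$ equals 1 on all prefixes of $B$. By the choice of $P$, the string $B$ is not deceptive. Therefore $\nu_H(BC)=1$. ∎

### 3.2 Learning bound for a fixed number of target states

*Proof of Theorem 2.* Take $P$ and $\ell$ from Proposition 1. Since $g^N\le m^{1-\varepsilon}$, we have $\ell=o(m)$. For large $m$, put
$$L^*=L_P\cup\{0^j:\ell<j<m\}.$$
This language agrees with $L_P$ up to length $\ell$ and has no string of length $m$. Hence $L^*\notin\mathcal L^g_k(N,m)$.

For each segment $S$ of length $m-\ell$, the language $L_{PS}$ belongs to $\mathcal L^g_k(n,m)$ and satisfies
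$$L_{PS}\triangle L^*=\{0^\ell S\}.$$
These differences are pairwise disjoint, so by Lemma 1 it remains to count the segments. If $u$ has a zero at every position divisible by $r$, then $u01^r$ is a segment. This gives at least $g^{(1-1/r)(m-\ell-r-1)}$ segments of length $m-\ell$. ∎

### 3.3 Learning bound for a growing number of target states

With more target states, we can produce so many candidates for the language $L^*$ of Lemma 1 that advice over $\Gamma$ cannot name them all. In each block of the construction, a candidate omits $O(t)$ letters of the target's advice but carries $s$ bits of its own. We choose $s$ so that the gain exceeds the loss.

*Proof of Theorem 3.* For $t\ge1$, let $s$ be the least power of two such that
$$2^{s/2}\ge g^{t+d},\qquad\text{where }d=\log(2s).$$
Then $s=\Theta(t)$. Divide input and advice into blocks of length $b=d+t(s+1)$. Read a block as a header of $d$ letters, followed by an array with $t$ rows and columns $0,\dots,s$, written row by row. Treating nonzero letters as 1, an input header names a pair $(i,\sigma)\in[s]\times\{0,1\}$. Advice headers are ignored.

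*The machine.* Let $M$ accept a string exactly when its length is a positive multiple of $b$ and its last block passes the following test. If the header names $(i,\sigma)$ and the advice columns are $a_0,\dots,a_s\in\mathbb Z_g^t$, then input column $i$ must equal $a_i+\sigma a_0$.

The machine stores the position in the block, the header bits read so far, the current row's entry of $a_0$, and one bit for the outcome of the comparisons. This takes at most $4bsg=\Theta(t^3)$ states. Choose the largest $t$ with $4bsg\le n$, so that $t=\Theta(n^{1/3})$.

*The missing language.* We may assume $c\le1$, so $b\le n\le N\le m$. Let $J=\lfloor m/b\rfloor\ge m/(2b)$. For each $j\in[J]$ and $i\in[s]$, choose a bit $\sigma_{ji}$ and a vector $v_{ji}\in\mathbb Z_g^t$. Let $L^*$ consist of the strings of length $jb$, for $j\in[J]$, whose last block names some pair $(i,\sigma_{ji})$ and has $v_{ji}$ as column $i$.

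Different choices give different subsets of $\Sigma^{\le bJ}$, and the number of choices is
$$(2^sg^{ts})^J\ge2^{sJ/2}g^{bJ}.$$
By (1), the members of $\mathcal L^g_k(N,m)$ have at most $2^{(kg+1)N\log m}g^{bJ}$ different restrictions to $\Sigma^{\le bJ}$. We have $sJ/2=\Omega(m/n^{1/3})$ and $N\log m\le cm/n^{1/3}$. So, for small enough $c$, some choice gives $L^*\notin\mathcal L^g_k(N,m)$. Fix that choice.

*The targets.* For $a\in\mathbb Z_g^t$, let $A^a$ be an advice string whose $j$th block has $a$ as column 0 and $v_{ji}-\sigma_{ji}a$ as column $i$. On strings whose last block is block $j$ and names $(i,\sigma_{ji})$, the language $M[A^a]$ agrees with $L^*$. Thus $M[A^a]\triangle L^*$ consists of the strings of length $jb$, for $j\in[J]$, whose last block names some $(i,1-\sigma_{ji})$ and has column $i$ equal to
$$v_{ji}+(1-2\sigma_{ji})a.$$
Any such string determines $a$. The differences are therefore pairwise disjoint, and Lemma 1 gives the lower bound $g^t$. This is at least $2^{cn^{1/3}}$ for small enough $c$. ∎

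**Corollary 1.** *Fix $k\ge g\ge2$ and let $n=\lceil\log^4m\rceil$. The query complexity of $\mathcal L^g_k(n,m)$ with hypotheses from $\mathcal L^g_k(N,m)$ is superpolynomial in $m$ if $n\le N\le m/\log^3m$, and polynomial if $N=2n(m+1)$.*

*Proof.* In the first case, Theorem 3 gives the bound $2^{\Omega(\log^{4/3}m)}$. In the second, run the learner of [15, Theorem 4] and unroll each of its $2n$-state hypotheses into a machine with $2n(m+1)$ states that ignores its advice. ∎

## 4 Upper Bounds for Learning Advice DFAs

Fix $n,k,g\ge2$ and write $\mathcal C=\mathcal L^g_k(n,m)$. Constants in this section may depend on $n,k,g$. By (1), $\log|\mathcal C|=O(m)$, so by Theorem 1 it suffices to bound the consistency dimension. That is, we must build a hypothesis for every language that is sufficiently consistent with $\mathcal C$.

### 4.1 Test sets and decoders

Let $L\subseteq\Sigma^{\le m}$. Two strings $x,x'$ of the same length $\tau$ are *$L$-equivalent* if $xy\in L\iff x'y\in L$ for all $y\in\Sigma^{\le m-\tau}$.

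**Lemma 3 (cf. [15, Proposition 1]).** *If $L$ is $n(n+1)$-consistent with $\mathcal C$, then there are at most $n$ classes of $L$-equivalence at each length.*

*Proof.* Otherwise take $n+1$ inequivalent strings of equal length, and extend each pair by a suffix that separates it. This gives at most $n(n+1)$ strings. An advice DFA agreeing with $L$ on them must send the original $n+1$ strings to distinct states. ∎

Suppose $L$ satisfies this conclusion. For each $\tau\le m$, fix a set $X_\tau$ of class representatives, and let $\rho(w)$ be the representative of $w$. Fix also a set $Y_\tau\subseteq\Sigma^{\le m-\tau}$ that contains the empty string and separates every two classes. Adding one suffix at a time, each splitting some classes not yet separated, we can arrange $|Y_\tau|\le n$. Define
$$W_{\tau,t}=\{xuy: x\in X_\tau,\ |u|\le\min(t,m-\tau),\ y\in Y_{\tau+|u|}\}.$$
Then $|W_{\tau,t}|\le2n^2k^t$.

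Given $M[A]\in\mathcal C$, let $q(w)$ be the state it reaches on $w$. Define $\varphi_\tau:Q\to X_\tau$ by sending $p$ to the unique $x$ such that
$$p\text{ accepts }y\text{ at time }\tau\iff xy\in L\qquad\text{for all }y\in Y_\tau,$$
and to a fixed default if there is no such $x$. The value $\varphi_\tau(p)$ depends only on the $\sim_\tau$-class of $p$.

If $M[A]$ agrees with $L$ on $W_{\tau,t}$, then for all $x\in X_\tau$ and $|u|\le\min(t,m-\tau)$, the definitions give
$$q(xu)\in F\iff xu\in L,\qquad\quad\varphi_{\tau+|u|}(q(xu))=\rho(xu).\tag{2}$$

We will describe hypotheses by their transition tables. Fix a state set $Q$ with an initial state and accepting states. A *table* is a map $Q\times\Sigma\to Q$. A sequence of at least $m$ tables recognizes a subset of $\Sigma^{\le m}$, with the $\tau$th table used at step $\tau$.

**Definition 3 (Decoder).** A *decoder* with block length $b$ over an alphabet $\Gamma'$ is a deterministic finite transducer that, in each step, reads a block in $(\Gamma')^b$ and outputs $b$ tables.

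**Lemma 4.** *Suppose that, on some input, a decoder with $S$ states outputs a sequence of tables recognizing $L$. Then $L\in\mathcal L_k^{|\Gamma'|}(CS,m)$, where $C$ depends only on $|Q|$, $k$, $b$ and $|\Gamma'|$.*

The proof is in Appendix A.2.

### 4.2 Learning bound with one more advice letter

**Proposition 2.** *There is a constant $N\ge n$ such that $\mathrm{Cdim}(\mathcal C,\mathcal L^{g+1}_k(N,m))=O(1)$.*

*Proof.* Choose a constant $b$ with
$$(2n)^{2nkg+4n}\,g^b\le(g+1)^b,$$
and let $L$ be $2n^2k^b$-consistent with $\mathcal C$. Lemma 3 applies to $L$.

We build tables on $\widehat Q=[n]\times\{0,1\}$, with accepting set $[n]\times\{1\}$. Identify each $X_\tau$ with a subset of $\widehat Q$ in such a way that exactly the members of $L$ are accepting. The initial state is the element of $X_0$. The states of any $n$-state machine can likewise be placed in $\widehat Q$, preserving acceptance. Maps defined on subsets of $\widehat Q$ are extended arbitrarily.

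For each multiple $\tau<m$ of $b$, choose some $M[A]\in\mathcal C$ that agrees with $L$ on $W_{\tau,b}$. The choice may depend on $\tau$. The tables for steps $\tau+1,\dots,\tau+b$ do the following:

1. map $x\in X_\tau$ to $q(x)$;
2. run $M$ with advice $A_{\tau+1}\cdots A_{\tau+b}$;
3. apply $\varphi_{\tau+b}$.

The first and third operations are composed with the first and last tables of the block. If $\tau+b>m$, pad the advice and omit the third operation.

By (2) and induction, an input $w$ whose length is a multiple of $b$ leads to $\rho(w)$. An input $wu$ with $0<|u|<b$ then leads to $q(\rho(w)u)$, which is accepting exactly when $wu\in L$. So the tables recognize $L$.

Each block of tables is determined by a transition function on $\widehat Q$, two maps $\widehat Q\to\widehat Q$, and $b$ letters of $\Gamma$. By the choice of $b$, there are at most $(g+1)^b$ such blocks. A one-state decoder over $g+1$ letters can therefore output all of them, and Lemma 4 finishes the proof. ∎

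*Proof of Theorem 4.* The upper bound follows from Proposition 2 and Theorem 1.

For the lower bound, a two-state machine can accept exactly when the last advice letter read is 1. Hence $\{w:|w|\in I\}\in\mathcal C$ for every $I\subseteq[m]$. As long as some length is undecided, an adversary can answer any query by deciding at most one more length, without saying *yes*. So at least $m$ queries are needed. ∎

### 4.3 Patching a machine

The preceding proof corrects the state once in every block, and the extra letter pays for the corrections. Without that letter there is no room for them in a typical advice string. We now show that corrections are needed only where the advice avoids one fixed string for a long time. In such places the advice can be compressed.

**Lemma 5.** *There is a nonempty $z\in\Gamma^*$, depending only on $n,k,g$, with the following property. Let $M$ have $n$ states, let $A\in\Gamma^m$, and suppose $z$ occurs in $A_{\tau+1}\cdots A_{\tau'}$. If $p$ and $p'$ accept the same strings of length at most $\tau'-\tau$ at time $\tau$, then $p\sim_\tau p'$.*

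*Proof.* Say that $B\in\Gamma^*$ *separates* two states if some input of length at most $|B|$, read with advice $B$, leads exactly one of them to acceptance.

Start with any nonempty $z$, and go through the finitely many triples $(M,p,p')$ with state set $[n]$. Whenever some extension of the current $z$ separates $p$ and $p'$ in $M$, replace $z$ by that extension. At the end, every pair that is separated by an extension of $z$ is separated by $z$ itself.

Write $A_{\tau+1}\cdots A_m=A'zA''$ with $|A'z|\le\tau'-\tau$. Suppose some input $y$ distinguishes $p$ from $p'$ at time $\tau$. Then $|y|>\tau'-\tau$. Let $y'$ be the prefix of $y$ of length $|A'|$. The two states reached after $y'$ are separated by $zA''$, and hence by $z$. This gives an input of length at most $|A'z|$ that distinguishes $p$ from $p'$, a contradiction. ∎

Fix this $z$. Given $L$ and $M[A]$ as in Section 4.1, and a set $E\subseteq[m]$, define
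$$e_\tau(p)=\begin{cases}q(\varphi_\tau(p))&\text{if }\tau\in E,\\ p&\text{otherwise.}\end{cases}$$
The *patched tables* are the maps $(p,a)\mapsto e_\tau(\delta(p,a,A_\tau))$.

**Lemma 6.** *Let $t\ge2$, and suppose $M[A]$ agrees with $L$ on $W_{\tau,t}$ for every $\tau$. Suppose also that, for every $0\le\tau\le m-t$, either $z$ occurs in $A_{\tau+2}\cdots A_{\tau+t}$ or $E$ meets $\{\tau+1,\dots,\tau+t\}$. Then the patched tables recognize $L$.*

*Proof.* Fix an input $w$, and let $p_0,\dots,p_{|w|}$ be its run under the patched tables. Call a time $\tau$ *synchronized* if
$$p_\tau\sim_\tau q(\rho(w_1\cdots w_\tau)).$$
Time 0 is synchronized. Let $\tau\le|w|$ be the last synchronized time, and put $x=\rho(w_1\cdots w_\tau)$.

First, $E$ contains no $\tau'$ with $\tau<\tau'\le\min(\tau+t,|w|)$. Otherwise take the least such $\tau'$ and let $u=w_{\tau+1}\cdots w_{\tau'}$. Just before the patch at time $\tau'$, the state is $\sim_{\tau'}$-equivalent to $q(xu)$. By (2), the patch sends it to $q(\rho(xu))=q(\rho(w_1\cdots w_{\tau'}))$. Then $\tau'$ is synchronized, a contradiction.

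Second, $|w|\le\tau+t$. Otherwise $E$ misses $\{\tau+1,\dots,\tau+t\}$, so $z$ occurs in $A_{\tau+2}\cdots A_{\tau+t}$. Put $a=w_{\tau+1}$ and $x'=\rho(xa)$. For $|u|\le t-1$, agreement on $W_{\tau,t}$ and $W_{\tau+1,t}$ gives
$$xau\in M[A]\iff xau\in L\iff x'u\in L\iff x'u\in M[A].$$
By Lemma 5, $q(xa)\sim_{\tau+1}q(x')$. There is no patch at time $\tau+1$, so also $p_{\tau+1}\sim_{\tau+1}q(xa)$. Then $\tau+1$ is synchronized, again a contradiction.

The rest of the input, $u=w_{\tau+1}\cdots w_{|w|}$, therefore has length at most $t$ and is read without patches. The final state is equivalent to $q(xu)$. By (2), it is accepting exactly when $xu\in L$, that is, when $w\in L$. ∎

### 4.4 Locating the patches

One difficulty remains. All advice blocks are already in use, so none can serve as an escape symbol. The decoder must be told in advance which stretch will be compressed next. That stretch may be almost $m$ steps away, while a decoder with polylogarithmically many states holds only $O(\log\log m)$ bits. The next lemma provides addresses that are short enough.

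Let $v_1v_2\cdots$ be an infinite sequence of the symbols *quiet* and *loud*, with $v_i$ quiet for all $i>m$. For $p\ge0$ and $\lambda\ge1$, let $f_\lambda(p)$ be the least $p'\ge p+\lambda$ such that $v_{p'-\lambda+1},\dots,v_{p'}$ are all quiet.

**Definition 4 (Plan).** Given integers $h,\Lambda\ge1$, a *plan* is a sequence of integers $\Lambda\ge\lambda_1\ge\dots\ge\lambda_h\ge1$. Its *stops from $p$* are $p_1,\dots,p_h$, where $p_0=p$ and $p_j=f_{\lambda_j}(p_{j-1})$. A stop $p_j$ is *good* if $v_{p_j+1}$ is quiet, and *bad* otherwise.

**Lemma 7.**

*(i) If $1\le i\le j\le h$ and the stops $p_i,\dots,p_{j-1}$ are all bad, then $v_{p_{i-1}+1}\cdots v_{p_j}$ does not contain $\lambda_i+1$ consecutive quiet symbols.*

*(ii) If $\binom{h+\Lambda-1}{\Lambda-1}>m^2$, then there is a single plan that has a good stop from every $p\ge0$.*

*Proof.* (i) For $i\le l\le j$, the piece $v_{p_{l-1}+1}\cdots v_{p_l}$ has no quiet run longer than $\lambda_l\le\lambda_i$, by the minimality of $p_l$. Every piece after the first begins with a loud symbol, so no quiet run crosses from one piece into the next.

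(ii) Say that a plan *fails from $p$* if all its stops from $p$ are bad. This forces $p<p_h<m$.

We claim that two different plans $\lambda,\lambda'$ that fail from the same $p$ have different last stops. Let $i$ be the first index at which they differ, say with $\lambda_i<\lambda_i'$. Then $p_{i-1}=p'_{i-1}$. By (i), the positions $p_{i-1}+1,\dots,p_h$ contain no quiet run of length $\lambda_i+1$. The positions $p_{i-1}+1,\dots,p_i'$ do contain one. Hence $p_h<p_i'\le p_h'$, as claimed.

At most $m$ plans therefore fail from each of the $m$ positions $p<m$. There are $\binom{h+\Lambda-1}{\Lambda-1}>m^2$ plans, so one of them never fails. ∎

The plan depends on the whole sequence, but it can be built into the decoder's transition function. An address is then just an index in $[h]$.

### 4.5 Learning bound with the same advice alphabet

**Proposition 3.** *For every fixed $\varepsilon>0$ there is $N=O(\log^{3+\varepsilon}m)$, with $N\ge n$, such that $\mathrm{Cdim}(\mathcal C,\mathcal L^g_k(N,m))\le m^{O(1)}$.*

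*Proof.* We may assume that $m$ is large.

*Parameters.* Call a block in $\Gamma^b$ *quiet* if $z$ does not occur in it, and let $U$ be the set of quiet blocks. Since
$$|U|\le g^b\,(1-g^{-|z|})^{\lfloor b/|z|\rfloor},$$
we can fix a constant $b$ with $2n^n|U|\le g^b$. With $Q=[n]$, fix an injection
$$\pi:U\times Q^Q\times\{0,1\}\to\Gamma^b.$$
So a quiet block, a patch and one further bit fit into a single block.

Put $\eta=\varepsilon/2$ and
$$h=\lceil\log^{1+\eta}m\rceil,\qquad \Lambda=1+\Big\lceil\frac{3\log m}{\eta\log\log m}\Big\rceil,\qquad\beta=\lceil\log h\rceil,\qquad t=(\Lambda+2)\beta b+1.$$
Then $\Lambda\beta=O(\log m)$ and $t=O(\log m)$. For large $m$ we have $\Lambda-1\le\log m$, and so
$$\binom{h+\Lambda-1}{\Lambda-1}\ge\Big(\frac h{\Lambda-1}\Big)^{\Lambda-1}\ge(\log m)^{\eta(\Lambda-1)}\ge m^3.$$

Let $c=2n^2k^t(m+1)=m^{O(1)}$, and let $L$ be $c$-consistent with $\mathcal C$. Lemma 3 applies, and a single $M[A]\in\mathcal C$ agrees with $L$ on all the sets $W_{\tau,t}$. We must show that $L\in\mathcal L^g_k(N,m)$.

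*Choosing the patches.* Extend $A$ to an infinite string by repeating a letter different from the first letter of $z$. Divide it into blocks of length $b$, and group these into *frames* of $\beta$ blocks. Let $v_i$ be quiet if every block of frame $i$ is quiet, and loud otherwise. Then $v_i$ is quiet for $i>m$. Fix a plan given by Lemma 7(ii).

Select frames as follows, starting from $p=0$. Let $J$ be the least index such that the stop $p_J$ from $p$ is good. Select frame $p_J+1$, and repeat from $p=p_J+1$. Every selected frame is quiet. By Lemma 7(i), any $\Lambda+1$ consecutive quiet frames include a selected one.

Let $E$ be the set of times in $[m]$ at which a block of a selected frame ends. For $\tau\le m-t$, the positions $\tau+2,\dots,\tau+t$ contain $\Lambda+1$ consecutive whole frames. If $z$ does not occur in these positions, then those frames are quiet, so one of them is selected and $E$ meets the interval. By Lemma 6, the patched tables recognize $L$.

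*Encoding.* Leave the blocks of unselected frames unchanged. In a selected frame, replace the block $u$ ending at time $\tau$ by $\pi(u,e_\tau,\xi)$, where $e_\tau$ is the identity if $\tau>m$. Choose the $\beta$ bits $\xi$ of the frame to spell out the index $J\in[h]$ used to select the next frame. The result is again a string over $\Gamma$.

*Decoding.* The decoder has two modes, and it starts in the first with the first value of $J$ stored.

In *copy mode*, it reads a block $u$ and outputs the tables $\delta(\cdot,\cdot,u_1),\dots,\delta(\cdot,\cdot,u_b)$. Since these blocks are unchanged, it can tell which frames are quiet and follow the plan. To do so it stores

- the index $J$, and the index $j\le J$ of the stop it is waiting for;
- the length of the current run of quiet frames, counted from the previous stop or the start of the mode;
- the position in the current frame, and whether that frame has been quiet so far.

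This takes at most $2h^2\Lambda\beta$ states. At stop $J$, it changes mode.

In *unpack mode*, it inverts $\pi$ on each of the next $\beta$ blocks and outputs the corresponding patched tables. It collects the bits $\xi$ and then returns to copy mode with the new value of $J$. This takes fewer than $2^\beta\le2h$ states.

The decoder outputs exactly the patched tables, and it has $O(h^2\Lambda\beta)=O(\log^{3+\varepsilon}m)$ states. Since $b$ is constant, Lemma 4 finishes the proof. ∎

*Proof of Theorem 5.* Combine Proposition 3 with Theorem 1 and the bound $\log|\mathcal C|=O(m)$. ∎

## 5 Conclusion

Some enlargement of the advice alphabet is essential in Zhou's theorem. For fixed $n\ge16$ and $k\ge g\ge2$, hypotheses with boundedly many states force exponentially many queries if they have $g$ advice letters. With $g+1$ letters, a suitable constant number of states allows a linear bound. With $g$ letters, a polynomial bound needs polylogarithmically many states for such fixed $n$, and nearly linearly many when $n=\lceil\log^4m\rceil$.

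Three questions remain open. First, for fixed $n$ we have located the threshold only between order $\log m$ and order $\log^{3+\varepsilon}m$. Second, the constants in Theorem 4 are not polynomial in $n$. We do not know whether $g+1$ letters allow $\mathrm{poly}(n)$ states and $\mathrm{poly}(n)\cdot m$ queries at once. Third, our lower bounds are proved for $k\ge g$, and it would be useful to know the right exponent for smaller input alphabets.

## A Omitted Proofs

### A.1 Proof of Lemma 2

For $a\in\Gamma$, let $T_a$ be the block diagonal matrix of order $N+1$ whose first block has $(p,p')$ entry $|\{x\in\Sigma:\delta(p,x,a)=p'\}|$ and whose second block is $(1)$. Write $T_B$ for the product of these matrices along a string $B$. Let $u$ be the indicator row vector of $q_0$ with the entry $1$ appended. Let $f$ be the indicator column vector of $F$ with the entry $-1$ appended. Counting runs gives
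$$uT_Bf=\nu_H(B)-1.$$

Fix $B$, and let $V_j\subseteq\mathbb R^{N+1}$ be the span of $\{uT_{BC}:|C|\le j\}$. Then $\dim V_0=1$ and $V_{j+1}=V_j+\sum_aV_jT_a$. Once two consecutive spaces are equal, all later ones are equal too. Hence $V_j=V_N$ for all $j\ge N$.

If $\nu_H(BC)=1$ whenever $|C|\le N$, then $f$ annihilates $V_N$, and so $\nu_H(BC)=1$ for every $C$. ∎

### A.2 Proof of Lemma 4

Let $B_1B_2\cdots$ be the decoder's input, divided into blocks. Use $B_2B_3\cdots$ as advice, truncated or padded to length $m$. The machine stores the simulated state in $Q$, the state of the decoder, the $b$ tables for the current block, and the fewer than $b$ advice letters read so far in that block. Its initial state holds the decoder's state and output after $B_1$.

During input block $j$, the machine applies the stored tables while it reads $B_{j+1}$ from the advice. At the end of the block it performs one step of the decoder, which supplies the next $b$ tables. It accepts when the simulated state is accepting. The number of states is at most
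$$S\cdot|Q|\cdot|Q|^{|Q|kb}\cdot b\,|\Gamma'|^b.\qquad∎$$
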